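# The Price of a Second Trembling Hand: One-Sided and Two-Sided Refinements of Zero-Sum Games on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina and Sandholm proposed refining Nash equilibrium by letting only one player tremble, and they found experimentally that this makes refinement cheaper. On zero-sum game trees the saving is at most polynomial. We show that it becomes a difference in computational complexity once positions can repeat.

We study two-player zero-sum games of perfect information on finite graphs, with no chance moves and with outcomes win, draw and loss. Equilibria are stationary, and a trembling player makes every move with probability at least $\epsilon\to0^+$. If one player is an error-free machine, a strongly polynomial algorithm finds a pure subgame-perfect equilibrium that is both one-sided extensive-form perfect and one-sided quasi-perfect. If both players tremble, finding an extensive-form perfect equilibrium is polynomial-time equivalent to solving simple stochastic games, and finding a quasi-perfect equilibrium is PPAD-complete.

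The PPAD-hardness persists however rare the machine's trembles are relative to the opponent's. It also persists when the tremble probabilities may be chosen freely, subject to a bounded ratio within each position.

## 1 Introduction

A Nash equilibrium strategy secures the value of a zero-sum game, but it may ask very little of a fallible opponent. Consider a drawn endgame in which a machine has two options. It can trade down to a dead draw, or it can keep maneuvering, so that the defender must find the only saving move again and again. An endgame table marks both options as draws. Yet against a defender who errs with a fixed positive probability per move, the second option wins almost surely. Trembling-hand refinements distinguish such options by forcing each move to have a small probability and then letting that probability vanish.

The classical refinements, *extensive-form perfect equilibrium* (EFPE) [22] and *quasi-perfect equilibrium* (QPE) [24], make both players tremble. Farina and Sandholm [12] observed that a machine has no reason to plan for its own errors. They introduced one-sided QPE and left one-sided EFPE for future work. Their main argument for one-sidedness is computational, and they support it with running times. On explicit zero-sum trees, however, both two-sided refinements can already be found in polynomial time [21, 10]. This raises the question of whether an error-free player ever changes the complexity of refinement.

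In this paper we answer that question for games in which positions can repeat. We consider *chess-like* games: zero-sum games of perfect information on a graph, with no chance moves and with outcomes win, draw and loss. Retrograde analysis solves them in linear time. For stationary equilibria with a lower bound of $\epsilon$ on each move of a trembling player, we prove the following classification.

| Who trembles | EFPE | QPE |
|---|---|---|
| One player | strongly polynomial (Theorem 1) | strongly polynomial (Theorem 1) |
| Both players | equivalent to simple stochastic games (Theorem 2) | PPAD-complete (Theorem 3) |

Thus one-sided QPE is strictly easier than two-sided QPE unless all of PPAD can be solved in polynomial time. Likewise, a polynomial-time algorithm for two-sided EFPE would solve Condon's problem [4] in polynomial time.

The difference comes from waiting. A player never needs to wait for his own tremble, since he could make the same move deliberately. Against an error-free machine, this lets us reduce the game to a short sequence of shortest-path computations. When both players tremble, each can wait for the other. Under extensive-form perfection such a standoff acts as a fair coin. Under quasi-perfection each player expects the *other* to slip first. The two then evaluate the same position differently, and a general-sum game appears inside the zero-sum one.

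Most earlier results place refinements in the same complexity class as Nash equilibrium. This holds for two-player trees [21, 10], for approximation in multiplayer trees [8], and for extensive-form proper equilibria of zero-sum trees [13]. An exception is the hardness of proper equilibrium in polytope games, shown by Zhang et al. [25] using identical-interest games. Stationary equilibria of turn-based stochastic games are PPAD-hard [5, 17], but those constructions use general-sum payoffs and chance moves. Our hard instances have neither. Unrefined equilibria in our model are studied by Andersson et al. [1], and fallible opponents in endgame tables by Haworth [15]. We know of no earlier complexity separation between one-sided and two-sided refinements.

## 2 Games on graphs

A game $\Gamma$ is played on a finite directed graph $(V,E)$ with $n$ *positions*. Its edges are called *moves*, and parallel moves are allowed. Each position belongs to the *machine* $m$, belongs to the *imperfect player* $h$, or is *terminal*. A nonterminal position $p$ has a set $E(p)$ of $d(p)\ge1$ moves.

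If play ends at a terminal $z$, the machine receives $u_m(z)=u(z)\in\mathbb Q$ and its opponent receives $u_h(z)=-u(z)$. Infinite play pays $0$. The game is *chess-like* if $u$ takes values in $\{-1,0,1\}$. We write $-i$ for the opponent of player $i$. If $f$ is a function on positions, $f(e)$ denotes its value at the position to which move $e$ leads.

A strategy is *stationary* if its move distribution depends only on the current position. A stationary profile is *subgame perfect* if both strategies are optimal from every position. Optimality and best responses are always judged against all strategies, including history-dependent ones.

We also use turn-based zero-sum games with chance positions. Such a game is *stopping* if play ends almost surely under every profile. We rely on the following classical result [23, 4].

**Fact 1.** *The values of a finite stopping game are the unique solution of its optimality equations, which take a maximum, a minimum or an expectation at each nonterminal position. A stationary strategy is optimal from every position if and only if it uses only* greedy *moves, that is, moves attaining the maximum or minimum.*

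By SSG we mean the problem of computing the values of a stopping game with two moves per nonterminal position, fair coins, and payoffs $\pm1$. It is polynomial-time equivalent to Condon's simple stochastic game problem, and to the version with arbitrary rational probabilities and payoffs [4, 2]. We know of no polynomial-time algorithm for it.

## 3 Trembling-hand refinements on graphs

A *tremble vector* $t$ assigns a number $t(e)>0$ to each move of each trembling player, with $t(p):=\sum_{e\in E(p)}t(e)\le1$. It is *two-sided* if both players tremble, and *one-sided* if only the imperfect player does.

In the perturbed game $\Gamma(t)$, a trembling player must always give each available move $e$ probability at least $t(e)$. Equivalently, he chooses an intended move, and it receives the remaining probability $1-t(p)$. For a pure stationary strategy $\tau$, let $\tau^t$ be the strategy that intends $\tau$. We write $\epsilon$ for the uniform vector $t\equiv\epsilon$.

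**3.1 Extensive-form perfection.** Under the first concept, a trembling player takes his own future trembles into account.

**Definition 1.** *A stationary profile of $\Gamma(t)$ is* $t$-perfect *if both strategies are optimal in $\Gamma(t)$ from every position. A one-sided (two-sided)* EFPE *is a limit point of one-sided (two-sided) $\epsilon$-perfect profiles as $\epsilon\to0^+$.*

**3.2 Quasi-perfection.** Under the second concept, a player expects to make no further errors himself. Given a stationary profile $\pi$, let $b_i(p)$ be the largest expected payoff that player $i$ can obtain from $p$ against $\pi_{-i}$, with no lower bounds on his own moves.

**Definition 2.** *A stationary profile $\pi$ of $\Gamma(t)$ is* $t$-quasi-perfect *if, at every position $p$ of a trembling player $i$,*
$$\pi(e)>t(e)\ \Longrightarrow\ b_i(e)=b_i(p)\qquad\text{for all }e\in E(p).$$
*In the one-sided case we also require the machine's strategy to be a best response from every position. A one-sided (two-sided)* QPE *is a limit point of one-sided (two-sided) $\epsilon$-quasi-perfect profiles as $\epsilon\to0^+$.*

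This is van Damme's condition [24] with prescribed stationary trembles. One could further require, as in [12], that every pure strategy composed of intended moves be a best response. The output of our algorithm meets that requirement in chess-like games, and on our PPAD-hard instances the two versions coincide.

Algorithms for QPE on trees usually impose a lower bound of $\epsilon^k$ on sequences of $k$ moves [21, 12]. Those bounds depend on the history, and they allow the opponent to become ever more accurate as play goes on. We use per-move bounds for both concepts.

**3.3 A caveat: cycles make payoffs discontinuous.** Suppose that the machine can take a payoff of $1$, or move to a position where the opponent either stays put or concedes $2$. For every $\epsilon>0$ the second option is worth $2$, whereas without trembles it is worth $0$. So on graphs a limit of perturbed equilibria need not be a Nash equilibrium.

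Our classification does not rest on this effect. In chess-like games our algorithm returns a subgame-perfect equilibrium. In both of our hardness constructions, every limit point is subgame perfect.

## 4 Computation of one-sided refinements

**Theorem 1.** *Given a game $\Gamma$ with rational terminal payoffs, one can compute pure stationary strategies $\sigma,\tau$ such that $(\sigma,\tau^\epsilon)$ is one-sided $\epsilon$-perfect for all sufficiently small $\epsilon>0$. The algorithm uses $O(n^2(|E|+n\log n))$ arithmetic operations on numbers of polynomial length.*

*If $\Gamma$ is chess-like, then in addition $(\sigma,\tau)$ is subgame perfect in $\Gamma$ and is a one-sided QPE.*

In particular, $\sigma$ maximizes the machine's worst-case payoff over all opponents who make each move with probability at least $\epsilon$. We describe the algorithm here and give the proofs in Appendix A.

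**4.1 Contracting the regions where the machine can wait.** An *end component* is a nonempty set $C$ of nonterminal positions with three properties:

- all moves of the imperfect player from $C$ stay in $C$;
- every machine position in $C$ has a move that stays in $C$;
- the subgraph induced by $C$ is strongly connected.

This notion comes from Markov decision processes [6]. Maximal end components are disjoint and can be found in time $O(n(|E|+n))$.

Form $\hat\Gamma$ by contracting each maximal end component to a single machine position. Its moves are the moves that leave the component, together with one new move to a terminal with payoff $0$.

**Lemma 1.** *Let $t$ be a one-sided tremble vector.*

*(a) Every nonempty set $U$ of nonterminal positions of $\hat\Gamma$ contains a position of the imperfect player with a move leaving $U$, or a machine position all of whose moves leave $U$.*

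*(b) The game $\hat\Gamma(t)$ is stopping. Its value vector $v$ is the unique solution of*
$$v(p)=\begin{cases}u(p)&p\text{ terminal},\\ \max_{e\in E(p)}v(e)&p\text{ owned by }m,\\ (1-t(p))\min_{e\in E(p)}v(e)+\sum_{e\in E(p)}t(e)v(e)&p\text{ owned by }h.\end{cases}\tag{1}$$

*(c) Extended as a constant on each component, $v$ is the value vector of $\Gamma(t)$. If $\tau$ is greedy for $v$, then $\tau^t$ is optimal in $\Gamma(t)$. Every greedy pure stationary machine strategy of $\hat\Gamma$ lifts in linear time to an optimal pure stationary strategy of $\Gamma(t)$.*

**4.2 Sweeps.** Even after contraction, play can last exponentially long. We therefore use an iteration in which each step accounts for one more *tremble*.

Let $w$ be an estimate of $v$. For a position $p$ of the imperfect player, put
$$g_p^w(\mu)=(1-t(p))\,\mu+\sum_{e\in E(p)}t(e)\max\{\mu,w(e)\}.$$
The maximum records that a tremble is never better for him than his best move. The function $g_p^w$ is nondecreasing and satisfies $g_p^w(\mu)\ge\mu$.

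A *sweep* labels the positions of $\hat\Gamma$ one at a time. An unlabeled position becomes a *candidate* as follows.

- A terminal is a candidate from the start, and its key is its payoff.
- A position $p$ of the imperfect player becomes a candidate when the first of its successors is labeled. If that label is $\mu$, the key is $g_p^w(\mu)$.
- A machine position becomes a candidate when all its successors are labeled. Its key is the largest of their labels.

At each step a candidate of least key is labeled with its key. Let $\Phi(w)$ be the resulting vector of labels.

A single sweep is an instance of Knuth's generalization of Dijkstra's algorithm [19]; see also [18]. Ibsen-Jensen and Miltersen [16] interleaved retrograde analysis with value iteration for games with few chance positions. Here every position of the imperfect player is random, and the rate of convergence is governed instead by
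$$\rho=\min_{\text{simple paths }P\text{ of }\hat\Gamma}\ \ \prod_{p\in P\text{ owned by }h}(1-t(p)).$$

**Lemma 2.** *Let the data lie in a totally ordered commutative ring, with $t(e)\ge0$ and $t(p)\le1$. A sweep labels every position, in nondecreasing order of label, using $O(|E|+n\log n)$ ring operations and comparisons. Its output does not depend on how ties are broken, and*
$$\|\Phi(w)-\Phi(w')\|_\infty\le(1-\rho)\,\|w-w'\|_\infty .$$
*Over the reals, if $\rho>0$, the unique fixed point of $\Phi$ is $v$.*

This already handles trembles that are small but do not vanish.

**Proposition 1.** *For a rational one-sided tremble vector with $\rho>0$, exact optimal strategies of $\Gamma(t)$ can be computed in time polynomial in the input length and $1/\rho$.*

**4.3 Passing to the limit.** For uniform trembles, $1-\rho\le|E|\epsilon$. Each sweep therefore fixes one more coefficient of the power series of $v$ in $\epsilon$. As in Blackwell's treatment of discount factors near one [3], the values are rational functions, so finitely many coefficients decide all comparisons.

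The algorithm of Theorem 1 runs $n+2$ sweeps on polynomials modulo $\epsilon^{n+1}$, starting from $w=0$. It reads both strategies off the last sweep.

## 5 Two-sided extensive-form perfection

**Theorem 2.** *Computing a two-sided EFPE of a chess-like game is polynomial-time equivalent to SSG. The hardness holds even for games in which every nonterminal position has two moves and every two-sided EFPE is subgame perfect.*

Both of our reductions use the following gadget. A *standoff* is a pair of positions, one for each player. Each has a move to the other, and its remaining moves are called *exits*.

To simulate a coin position $r$ with successors $a,b$, we use four positions.

| Position | Owner | Moves to |
|---|---|---|
| $r$ | machine | $r'$ and $r_{\min}$ |
| $r'$ | imperfect player | $r$ and $r_{\max}$ |
| $r_{\min}$ | imperfect player | $a$ and $b$ |
| $r_{\max}$ | machine | $a$ and $b$ |

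Whoever exits the standoff $\{r,r'\}$ hands the choice between $a$ and $b$ to the opponent. So both players wait, and in the limit each is equally likely to slip first. The value of $r$ is then the average of a maximum and a minimum, as in random-turn and Richman games [20]. With two successors this equals the average of their values. The proof is in Appendix B.

## 6 Two-sided quasi-perfection

Call a tremble vector *$\kappa$-balanced* if $t(e)\le\kappa\,t(e')$ whenever $e$ and $e'$ are moves at the same position. This places no restriction on trembles at different positions. In particular, the machine's trembles may vanish arbitrarily faster than its opponent's.

**Theorem 3.** *Every chess-like game has a two-sided QPE with rational probabilities, and computing one is PPAD-complete.*

*Moreover, for each fixed integer $\kappa\ge1$ there is a constant $\eta>0$ for which the following is PPAD-hard: find a profile that is within $\eta$, in every move probability, of some limit of $t$-quasi-perfect profiles along $\kappa$-balanced two-sided vectors $t\to0$. This holds even for chess-like games in which every nonterminal position is a draw and every such limit is subgame perfect.*

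**6.1 Standoffs separate the players' evaluations.** Fix a two-sided $t$-quasi-perfect profile. Say that a player *waits* in a standoff if he gives each of his exits $e$ probability exactly $t(e)$.

**Lemma 3.** *In a standoff, let $a_i$ be the average of $b_i$ over the exits of player $-i$, weighted by their probabilities. If $a_i>b_i(e)$ for every exit $e$ of player $i$, then player $i$ waits, and $b_i=a_i$ at both positions.*

So when the lemma applies to both players, each player's evaluation is set by the other's exits. We can control the two evaluations separately.

**6.2 Comparators.** Put $R=5\kappa^4$. A *blunder* is a move to a terminal at which the mover loses. A *drawing move* leads to a terminal with payoff $0$.

A *comparator* has an owner $i$, a sign, a threshold $\theta\in\{R^{-1},R^{-2}\}$, and two inputs. The inputs are comparators owned by $-i$, and they may coincide. The comparator consists of a *decision position* $g$ of player $i$ and two standoffs $S$ and $C$. The two moves at $g$ lead to player $i$'s positions in $S$ and in $C$. The exits are as follows.

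- In $S$, player $-i$ has $R^4$ exits. Two lead to the decision positions of the inputs, and the rest are drawing moves.
- In $C$, player $-i$ has $R^4/\theta$ exits. One is a blunder, and the rest are drawing moves.
- One standoff is *high*. There the only exit of player $i$ is a blunder.
- The other standoff is *low*. There player $i$ has one blunder and $R^3-1$ drawing moves.

In a *positive* comparator $S$ is high, and in a *negative* comparator $C$ is high. The *output* $x(g)$ is the probability of moving from $g$ to the high standoff.

The owner's choice at $g$ compares the inputs with the threshold. His opponent's evaluation of $g$ records that choice and passes it to the next comparator. In Appendix C we use comparators to encode the Pure-Circuit problem of Deligkas et al. [7].

**6.3 Membership in PPAD.** A player's mixing at a position affects only the other player's evaluation. The probabilities can therefore be eliminated, which leaves linear inequalities in the two evaluation vectors. Hansen and Nie [14] prove a related membership result for Nash equilibria of two-player discounted games of perfect information. We solve the inequalities at one exponentially small $\epsilon$ and follow a basis to the limit, as is done for trees in [10, 11]. The proof is in Appendix D.

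## 7 Conclusions and open questions

For stationary equilibria of chess-like games with per-move trembles, the number of trembling players governs the complexity of refinement. One trembling player can be handled by repeating a Dijkstra-like sweep. Two trembling players bring in the full difficulty of simple stochastic games or of general-sum equilibrium, although the game is deterministic and zero-sum. This gives complexity-theoretic support to the proposal of Farina and Sandholm [12].

The lower bounds have a definite scope. They do not cover history-dependent trembles such as the sequence bounds of [21]. Nor do they cover the task of finding some refinement when the algorithm may choose arbitrary ratios between trembles, and we leave the complexity of that task open. It would also be interesting to know whether the exact one-sided problem can be solved in nearly linear time, which matters at the scale of real endgame tables.

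## References

[1] D. Andersson, K. A. Hansen, P. B. Miltersen, and T. B. Sørensen. 2012. Deterministic graphical games revisited. *Journal of Logic and Computation* 22.

[2] D. Andersson and P. B. Miltersen. 2009. The complexity of solving stochastic games on graphs. In *ISAAC*.

[3] D. Blackwell. 1962. Discrete dynamic programming. *Annals of Mathematical Statistics* 33.

[4] A. Condon. 1992. The complexity of stochastic games. *Information and Computation* 96.

[5] C. Daskalakis, N. Golowich, and K. Zhang. 2023. The complexity of Markov equilibrium in stochastic games. In *COLT*.

[6] L. de Alfaro. 1997. *Formal Verification of Probabilistic Systems*. Ph.D. thesis, Stanford University.

[7] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. 2022. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*.

[8] K. Etessami. 2014. The complexity of computing a (quasi-)perfect equilibrium for an n-player extensive form game of perfect recall. arXiv:1408.1233.

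[9] K. Etessami and M. Yannakakis. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39.

[10] G. Farina and N. Gatti. 2017. Extensive-form perfect equilibrium computation in two-player games. In *AAAI*.

[11] G. Farina, N. Gatti, and T. Sandholm. 2018. Practical exact algorithm for trembling-hand equilibrium refinements in games. In *NeurIPS*.

[12] G. Farina and T. Sandholm. 2021. Equilibrium refinement for the age of machines: The one-sided quasi-perfect equilibrium. In *NeurIPS*.

[13] S. Ganzfried. 2026. Polynomial-time computation of extensive-form proper equilibria in two-player zero-sum games. arXiv:2611.07089.

[14] K. A. Hansen and X. Nie. 2025. On the complexity of stationary Nash equilibria in discounted perfect information stochastic games. arXiv preprint.

[15] G. Haworth. 2003. Reference fallible endgame play. *ICGA Journal* 26.

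[16] R. Ibsen-Jensen and P. B. Miltersen. 2012. Solving simple stochastic games with few coin toss positions. In *ESA*.

[17] Y. Jin, V. Muthukumar, and A. Sidford. 2023. The complexity of infinite-horizon general-sum stochastic games. In *ITCS*.

[18] L. Khachiyan, V. Gurvich, and J. Zhao. 2006. Extending Dijkstra's algorithm to maximize the shortest path by node-wise limited arc interdiction. In *CSR*.

[19] D. E. Knuth. 1977. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6.

[20] A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, and D. H. Ullman. 1999. Combinatorial games under auction play. *Games and Economic Behavior* 27.

[21] P. B. Miltersen and T. B. Sørensen. 2010. Computing a quasi-perfect equilibrium of a two-player game. *Economic Theory* 42.

[22] R. Selten. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4.

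[23] L. S. Shapley. 1953. Stochastic games. *Proceedings of the National Academy of Sciences* 39.

[24] E. van Damme. 1984. A relation between perfect equilibria in extensive form games and proper equilibria in normal form games. *International Journal of Game Theory* 13.

[25] B. H. Zhang, I. Anagnostides, K. Fragkia, M.-F. Balcan, and T. Sandholm. 2026. The complexity of proper equilibrium in extensive-form and polytope games. arXiv:2602.10096.

## A One-sided refinements

**Proof of Lemma 1.** (a) Suppose that $U$ is a counterexample. Then a bottom strongly connected component of the subgraph induced by $U$ is an end component of $\hat\Gamma$. Expanding its contracted positions gives an end component of $\Gamma$.

If it contains no contracted position, this end component is disjoint from all the maximal ones, which is impossible. Otherwise it strictly contains a maximal one, because contracted positions have no self-loops. That is also impossible.

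(b) By (a), the positions can be ordered, terminals first, so that each position of $h$ has some move to an earlier position and each machine position has only such moves. Play therefore ends within $n$ steps with probability at least $(\min_e t(e))^n$, after any history. Now apply Fact 1.

(c) The extended vector satisfies (1) in $\Gamma$, and it is nonnegative on end components.

Let $\tau$ be greedy. Against $\tau^t$, the value of $v$ at the current position is a bounded supermartingale. Almost surely, either play ends or the positions visited infinitely often form an end component [6]. In both cases the payoff is at most the limit of the supermartingale. Hence $\tau^t$ holds the machine to $v$.

Now let $\hat\sigma$ be a greedy machine strategy of $\hat\Gamma$. Define $\sigma$ to agree with it outside the components, and as follows inside a component $C$.

- If $\hat\sigma$ takes the new move, let $\sigma$ stay in $C$. Then $v=0$ on $C$, and we call $C$ *final*.
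- If $\hat\sigma$ takes a move $e$ out of $c\in C$, let $\sigma$ play $e$ at $c$. Elsewhere in $C$, let it move along a shortest path to $c$ within $C$.

Under $\sigma$, the value of $v$ at the current position is a bounded submartingale against every strategy of $\Gamma(t)$. By the ordering in (b), every position has a path, consistent with $\sigma$, to a terminal or a final component. One of these is therefore reached almost surely, and there the payoff equals $v$. Hence $\sigma$ guarantees $v$. ∎

**Proof of Lemma 2.** By Lemma 1(a), there is a candidate as long as some position is unlabeled. When a position receives label $\mu$, every new candidate has key at least $\mu$. So the labels are nondecreasing. Each key is computed once, and a binary heap gives the operation count.

Since labels are nondecreasing, the first labeled successor of a position has the least label among its successors. The output $y$ of any run therefore satisfies
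$$y(p)=\max_{e\in E(p)}y(e)\ \text{ at positions of }m,\qquad y(p)=g_p^w\Big(\min_{e\in E(p)}y(e)\Big)\ \text{ at positions of }h.\tag{2}$$

Let $y,y'$ be the outputs of runs on $w,w'$, and put $\Delta=\|w-w'\|_\infty$. We prove by induction on the labeling order of the first run that
$$y'(p)-y(p)\le(1-\rho_p)\Delta .$$
Here $\rho_p$ is the product of $1-t(q)$ over the positions $q$ of $h$ on some path from $p$ that descends in this order.

At a terminal, take $\rho_p=1$. At a machine position, choose $e$ with $y'(p)=y'(e)$. Its endpoint was labeled earlier and $y(p)\ge y(e)$, so $\rho_p=\rho_e$ works.

At a position of $h$, let $e$ lead to the first labeled successor, and put $\mu=y(e)$. The least successor label $\mu'$ in the second run satisfies $\mu'\le y'(e)\le\mu+(1-\rho_e)\Delta$. Hence
$$g_p^{w'}(\mu')-g_p^w(\mu)\le(1-t(p))(1-\rho_e)\Delta+t(p)\Delta=\big(1-(1-t(p))\rho_e\big)\Delta .$$
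This completes the induction.

A descending path is simple, so $\rho_p\ge\rho$. Exchanging the two runs gives the stated inequality. The case $w=w'$ shows that ties do not matter.

Over the reals with $\rho>0$, the contraction $\Phi$ has a unique fixed point. For $y=w$, equations (2) reduce to (1), so this fixed point is $v$. ∎

**Proof of Proposition 1.** The values solve a nonsingular rational linear system of polynomial size. Distinct values therefore differ by at least some computable $\gamma=2^{-\mathrm{poly}}$.

By Lemma 2, $\mathrm{poly}/\rho$ sweeps starting from $0$ bring the error below $\gamma/2$. Moves that are greedy for the estimate are then greedy for $v$, and Lemma 1(c) applies. Each sweep adds only polynomially many bits to a common denominator of the labels. ∎

**Proof of Theorem 1.** *The values are rational functions.* Fix pure stationary strategies in $\hat\Gamma(\epsilon)$. Their payoffs solve a nonsingular linear system of dimension at most $n$ whose entries are affine in $\epsilon$. By Cramer's rule, the payoffs are ratios of polynomials of degree at most $n$ with a common denominator.

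Some pair is optimal along a sequence $\epsilon\to0^+$. Rational functions have constant sign near $0^+$, so this pair remains greedy, and hence optimal, for all small $\epsilon$. Thus $v(\epsilon)$ is a bounded rational function near $0^+$ and has a convergent power series.

A nonzero difference $v(p)-v(q)$ has a numerator of degree at most $n$, so it vanishes to order at most $n$. Consequently the truncation $\bar v$ of $v$ modulo $\epsilon^{n+1}$ determines the order of the values for all small $\epsilon$.

*Sweeps compute $\bar v$.* Order convergent power series by the sign of their first nonzero coefficient, and order $\mathbb R[\epsilon]/(\epsilon^{n+1})$ in the same way. Both are totally ordered rings.

A sweep on the series $v$ makes finitely many comparisons. It is therefore a valid real sweep for all small $\epsilon$, and by Lemma 2 it returns $v$. Truncation is a ring homomorphism that preserves weak inequalities. So the truncated run is a valid sweep, and $\Phi(\bar v)=\bar v$. Applying Lemma 2 in the truncated ring gives
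$$\|\Phi^{n+1}(0)-\bar v\|_\infty\le(|E|\epsilon)^{n+1}\|\bar v\|_\infty=0 .$$

Run one more sweep. At each position of $h$ outside the components, let $\tau$ move to the first labeled successor. Inside the components let $\tau$ be arbitrary. Let $\sigma$ be the lift of any greedy machine strategy. By Lemma 1(c), $(\sigma,\tau^\epsilon)$ is $\epsilon$-perfect for all small $\epsilon$.

*Cost.* The only multiplications are by $\epsilon$ and by $1-d(p)\epsilon$. Each ring operation thus takes $O(n)$ arithmetic operations, which gives the stated total. All coefficients are integer combinations of the payoffs. Each of the $O(n^2)$ key computations increases the largest such integer by a factor $O(|E|)$ at most. The numbers therefore have polynomial length.

*Chess-like games.* Call a position won, drawn or lost according to its value for the machine in $\Gamma$. The machine can play as it would in $\Gamma$, so $v=1$ at won positions and $v\ge0$ at drawn ones. From a lost position, the opponent can force a win without repeating a position unless he trembles. So $v\le-1+2|E|\epsilon<0$ there for small $\epsilon$.

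We make two adjustments, neither of which affects optimality in $\Gamma(\epsilon)$.

1. At won positions, replace $\sigma$ by the forcing strategy from retrograde analysis. It obtains the largest possible payoff with certainty.
2. If $\tau$ moves from a drawn position to a won one, then all successors have $v=1$, so all moves are greedy. Replace that move by one that keeps the draw.

Now $\sigma$ wins from won positions. At drawn positions it preserves $v\ge0$, so it never moves to a lost position. Similarly, $\tau$ never moves from a drawn position to a won one.

From a lost position, both $\tau$ and every machine move lead to positions labeled earlier in the last sweep. Their labels are negative, so none of them is a contracted component. Play therefore ends at a terminal with payoff $-1$. Hence $(\sigma,\tau)$ is subgame perfect.

In particular, $\tau$ is an unconstrained best response to $\sigma$ from every position. Also $\sigma$ is a best response to $\tau^\epsilon$ from every position. So $(\sigma,\tau^\epsilon)$ is one-sided $\epsilon$-quasi-perfect for all small $\epsilon$. ∎

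## B Two-sided extensive-form perfection

**Proof of Theorem 2.** *Reduction to SSG.* Positions with no path to a terminal have value $0$, and every move there is optimal. Treat them as terminals. Then the two-sided game $\Gamma(\epsilon)$ is stopping.

For every pair of pure stationary strategies, the differences between payoffs at two positions are ratios of integer polynomials in $\epsilon$. Their degrees and coefficient lengths are polynomially bounded. So there is a computable $\epsilon^*=2^{-\mathrm{poly}}<1/|E|$ such that each of these polynomials has constant sign on $(0,\epsilon^*]$.

Solve $\Gamma(\epsilon^*)$ and choose a greedy pure pair. It stays greedy for its own payoffs at every smaller $\epsilon$. By Fact 1 it is optimal there, and so it is an EFPE.

*Reduction from SSG.* Let $G$ be an instance. Add three coin positions: $c_0$ with successors $+1,-1$; $c_+$ with successors $+1,c_0$; and $c_-$ with successors $-1,c_0$. Redirect every original move into $\pm1$ to $c_\pm$. This halves the original values, and all nonterminal values now lie in $[-\frac12,\frac12]$.

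Give the maximizer's positions to the machine and the minimizer's to the imperfect player. Replace each coin by the gadget of Section 5, and call the result $\Gamma$. Every position has a path to a terminal, so $\Gamma(\epsilon)$ is stopping. Let $v_\epsilon$ be its value vector, where $\epsilon<\frac12$.

In a gadget, write $L=v_\epsilon(r_{\min})$ and $H=v_\epsilon(r_{\max})$. Then
$$L\le H,\qquad L+H=v_\epsilon(a)+v_\epsilon(b).$$
Given $L$ and $H$, the optimality equations at $r,r'$ define a $(1-\epsilon)$-contraction. The payoffs when both players wait lie in $[L,H]$, so they solve these equations. Hence
$$v_\epsilon(r)=\frac{L+(1-\epsilon)H}{2-\epsilon},\qquad v_\epsilon(r')=\frac{H+(1-\epsilon)L}{2-\epsilon}.$$

It follows that every limit point of $v_\epsilon$ satisfies the optimality equations of $G$. By Fact 1, $v_\epsilon$ converges to a vector $v_0$ that agrees with the values of $G$ on the positions of $G$.

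A move with positive probability in an EFPE is greedy for $v_\epsilon$ along a sequence $\epsilon\to0^+$, and so it is greedy for $v_0$. The EFPE therefore restricts to an optimal profile of $G$. Choosing one move from each support and solving a linear system gives the values of $G$.

It remains to check subgame perfection. In $\Gamma$, the vector $v_0$ takes the maximum over successors at machine positions and the minimum at the other nonterminal positions. So $v_0$ never decreases along play under the machine's EFPE strategy, and never increases under the opponent's. From a position with $|v_0|<1$, neither strategy can be beaten. The only nonterminal positions with $|v_0|=1$ are gadget positions whose owner can win at once, and there the winning move is the only greedy one. ∎

## C Hardness of two-sided quasi-perfection

The vector $b_i$ takes the maximum over successors at positions of $i$, and the $\pi$-average at positions of $-i$.

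**Proof of Lemma 3.** Let $p$ and $q$ be the positions of $i$ and $-i$ in the standoff, and let $\lambda>0$ be the probability of exiting at $q$. Then
$$b_i(q)=(1-\lambda)b_i(p)+\lambda a_i,\qquad b_i(p)\ge b_i(q).$$
Hence $b_i(q)\ge a_i$, and every exit at $p$ is strictly suboptimal. So player $i$ waits and $b_i(p)=b_i(q)$. The first equation then gives $b_i(q)=a_i$. ∎

**Proof of the hardness in Theorem 3.** An instance of Pure-Circuit consists of variables and gates, with each variable the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each variable, subject to the following conditions.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [7].

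*The game.* For each variable $j$, create a comparator $g_j$ owned by the machine and a comparator $g_j'$ owned by the imperfect player. The comparator $g'_j$ is positive, has threshold $R^{-1}$, and has both inputs equal to $g_j$. The comparators $g_j$ are wired according to the gates.

- The output of a NOR gate with inputs $k,l$ is negative, with inputs $g_k',g_l'$ and threshold $R^{-1}$.
- The outputs of a PURIFY gate with input $k$ are positive, with both inputs $g_k'$. Their thresholds are $R^{-1}$ and $R^{-2}$.

The inputs of every negative comparator are thus positive comparators. For fixed $\kappa$ the game has linear size.

A player can lose only by his own blunder, and he can always avoid blundering. Hence every nonterminal position is a draw, and $b_i\ge0$ there for both players. Blunders are therefore strictly suboptimal, so every limit profile avoids them and is subgame perfect.

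Every cycle passes through both positions of some standoff, and each of these has an exit to a terminal. So play ends almost surely against a fully mixed stationary strategy. By Fact 1, the two versions of Definition 2 agree in this game.

*Both players wait in every standoff.* Fix a $\kappa$-balanced $t$ and a $t$-quasi-perfect profile. Write $A\approx B$ for $B/\kappa\le A\le\kappa B$. If a player with $N$ exits waits, then each exit has weight $\approx1/N$ in the average of Lemma 3. We apply the following steps in order, each to all the comparators it concerns. In each step $g$ is the decision position and $i$ is its owner.

1. In $C$, both averages are positive and each player's own exits are worth at most $0$ to him. So both players wait, and $b_i(C)\approx\theta R^{-4}$. Also $b_{-i}(C)>0$, which gives $b_{-i}(g)>0$.
2. By step 1 applied to the inputs, $a_i>0$ in $S$. So the owner waits in $S$. Since his opponent has drawing exits, $b_i(S)=a_i<1$, and hence $b_i(g)<1$.
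3. The owner waits in both standoffs. So $a_{-i}=1$ in the high one and $a_{-i}\approx R^{-3}$ in the low one.
4. Suppose that the comparator is positive. By step 2 applied to the inputs, every exit of $-i$ from $S$ is worth less than $1=a_{-i}$ to him. So he waits, and therefore $b_i(g)\le2\kappa R^{-4}$.
5. Suppose that the comparator is negative. Its inputs are positive. By step 4, every exit of $-i$ from $S$ is worth at most $2\kappa R^{-4}<R^{-3}/\kappa\le a_{-i}$ to him. So he waits here as well.

*Comparators compare.* Put $s(g)=b_{-i}(g)$. By Lemma 3 and step 3,
$$x(g)\le s(g)\le x(g)+\kappa R^{-3}.\tag{3}$$
Let $\Sigma$ be the sum of $s$ over the two inputs. Then $b_i(S)\approx\Sigma R^{-4}$, whereas $b_i(C)\approx\theta R^{-4}$.

Take a convergent sequence of profiles with $t\to0$, and pass to a subsequence on which every $s(g)$ converges. From now on $x$, $s$ and $\Sigma$ denote limits. Inequality (3) still holds. In the limit profile, the owner moves
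$$\text{to }S\text{ surely if }\Sigma>\kappa^2\theta,\qquad\text{to }C\text{ surely if }\Sigma<\theta/\kappa^2.\tag{4}$$

*Decoding.* Let $\eta=1/(2R^3)$, and let $\tilde x$ be the outputs of a profile within $\eta$ of the limit. Read a comparator as $0$ if $\tilde x\le\eta$, as $1$ if $\tilde x\ge1-\eta$, and as $\bot$ otherwise. A comparator with $x\in\{0,1\}$ is read as $x$. We have three consequences of (3) and (4).

- If both inputs read $0$, they have $x\le R^{-3}$. Then $\Sigma\le4\kappa R^{-3}<R^{-2}/\kappa^2\le\theta/\kappa^2$, and the owner moves to $C$.
- If some input reads $1$, then $\Sigma\ge\frac12>\kappa^2R^{-1}\ge\kappa^2\theta$, and the owner moves to $S$.
- The intervals $[\theta/\kappa^2,\kappa^2\theta]$ for the two thresholds are disjoint, because $R>\kappa^4$. The two outputs of a PURIFY gate share the same $\Sigma$, so at least one of them has $x\in\{0,1\}$.

By the first two points, $g'_j$ copies $g_j$ whenever $g_j$ reads $0$ or $1$. Together with the signs of the comparators, the three points show that assigning to each variable $j$ the reading of $g_j$ satisfies every gate. The case $\kappa=1$ includes uniform trembles. ∎

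## D Membership in PPAD

**Proof of existence and membership in Theorem 3.** Let $\pi$ be a fully mixed stationary profile. An *$i$-component* is a maximal end component when player $i$ is given the role of the machine. These sets do not depend on $\pi$.

Apply Lemma 1 with $t=\pi_{-i}$. It shows that $b_i$ is the unique vector with the following properties.

1. It equals $u_i$ at terminals.
2. It takes the maximum over successors at positions of $i$.
3. It takes the $\pi$-average over successors at positions of $-i$.
4. On each $i$-component it is constant, and it equals the maximum of $0$ and its values on the moves leaving the component.

*Linear systems.* A *pattern* selects two moves $e_p^-,e_p^+$ at each nonterminal position $p$, possibly equal. It also selects a term attaining the maximum in property 4 for each component of each player.

For $\epsilon<1/|E|$, a pattern defines a polytope $P(\epsilon)$ of pairs $(b_m,b_h)\in[-1,1]^{2n}$. Its constraints are properties 1 and 4, with the selected maximizers, together with the following for each position $p$ with owner $i$:
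$$b_i(p)=b_i(e_p^-)=b_i(e_p^+)\ge b_i(e)\qquad\text{for all }e\in E(p),$$
$$(1-d(p)\epsilon)\,b_{-i}(e_p^-)\ \le\ b_{-i}(p)-\epsilon\sum_{e\in E(p)}b_{-i}(e)\ \le\ (1-d(p)\epsilon)\,b_{-i}(e_p^+).$$

Every point of $P(\epsilon)$ yields an $\epsilon$-quasi-perfect profile. Give each move probability $\epsilon$, and split the rest between $e_p^-$ and $e_p^+$ so that property 3 holds. By uniqueness, the two vectors are the players' true evaluations of this profile. The first line of constraints is then the condition in Definition 2.

*From one value of $\epsilon$ to the limit.* For every pattern, the minors of the augmented constraint matrix are integer polynomials in $\epsilon$, with polynomially bounded degrees and coefficient lengths. Choose $\epsilon^*=2^{-\mathrm{poly}}<1/|E|$ so that each of them has constant sign on $(0,\epsilon^*]$.

Suppose that we have a pattern with $P(\epsilon^*)\neq\emptyset$. Find a vertex and a basis for it by linear programming. The slacks of a basic solution are ratios of minors, so this basis is feasible throughout $(0,\epsilon^*]$.

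The basic solution is a vector of rational functions of $\epsilon$, computable in polynomial time by Cramer's rule and interpolation. The same holds for the splitting probabilities. If $b_{-i}(e_p^-)$ and $b_{-i}(e_p^+)$ are identical functions, we put all the remaining probability on $e_p^+$. The probabilities lie in $[0,1]$ for small $\epsilon$, so they have rational limits. These limits form a QPE.

*Finding a pattern.* Let $\Pi$ be the polytope of stationary profiles of $\Gamma(\epsilon^*)$. For $\pi\in\Pi$ and a move $e$ of player $i$, put $q_\pi(e)=b_i(e)$. Let $F(\pi)$ be the Euclidean projection of $\pi+q_\pi$ onto $\Pi$.

The map $F$ is computable in polynomial time, since $b_i$ is given by a linear program. It is also Lipschitz with constant $2^{\mathrm{poly}}$. Indeed, $b_i$ is a maximum of payoffs of pure stationary strategies in the contracted game. Each such payoff solves a linear system whose inverse has $\infty$-norm at most $n(\epsilon^*)^{-n}$, by the proof of Lemma 1(b).

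For a self-map of a rational polytope with these two properties, finding $\pi$ with $\|F(\pi)-\pi\|_\infty\le\delta$ is in PPAD when $\delta$ is given in binary [9]. Take such a $\pi$ and put $\pi'=F(\pi)$. At each position $p$ there is a number $\lambda_p$ with
$$\pi'(e)=\max\{\epsilon^*,\ \pi(e)+q_\pi(e)-\lambda_p\}\qquad\text{for all }e\in E(p).$$
Hence $q_\pi(e)\le\lambda_p+\delta$ for every move, and $q_\pi(e)\ge\lambda_p-\delta$ whenever $\pi'(e)>\epsilon^*$. The moves with $\pi'(e)>\epsilon^*$ are therefore within $2\delta$ of optimal for their owner $i$.

Among these moves, let $e_p^-$ minimize and $e_p^+$ maximize $b_{-i}$. Select the true maximizers in property 4. The evaluation vectors of $\pi$ then violate each constraint of $P(\epsilon^*)$ by at most $(|E|+2)\delta$.

The least possible maximum violation of a rational linear system is the value of a linear program. It is therefore either $0$ or at least $2^{-\mathrm{poly}}$, with a bound that is uniform over patterns. For a suitable $\delta=2^{-\mathrm{poly}}$ we conclude that $P(\epsilon^*)\ne\emptyset$. A rational QPE thus exists, and it can be recovered in polynomial time from one approximate fixed point of $F$. ∎
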